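# Action Extraction for Random Forests and Boosted Trees on Typical Inputs: Only the Manhattan Cost Is Tractable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal action extraction asks for the cheapest change to an input that raises the output of an additive tree model (ATM) to a target. The problem is NP-hard, and the methods that guarantee its optimum for general ensembles can take exponential time. We ask whether this difficulty remains when the model is chosen adversarially but the individual is typical.

The answer depends on the cost. Suppose that the features are independent, that they are split on a bounded number of quantile bins, and that a constant fraction of the population meets the target. For the $\ell_1$ cost, we give a polynomial-time approximation scheme for every ATM of bounded depth, with any number of trees and features. On all but an $\varepsilon$ fraction of inputs, it finds an action that costs no more than the optimum and misses the target by at most $\varepsilon$ standard deviations of the model output. For every other $\ell_p$ cost, this is impossible unless NP = RP, even if the cost may exceed the optimum by a polynomial factor. The same dichotomy determines whether optimal actions survive small changes of the model. We also give a polynomial-time scheme for random forests of unlimited depth.

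**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data Mining; F.2.2 [Analysis of Algorithms and Problem Complexity]

**Keywords:** Actionable knowledge, counterfactual explanation, additive tree model, approximation scheme, average-case complexity

## 1. INTRODUCTION

Random forests and boosted trees are used to score loan applicants, patients and customers. A person who receives a poor score needs to know the least costly way to improve it. Cui, Chen, He and Chen [10] formalized this need as the *optimal action extraction* (OAE) problem for additive tree models. They proved it NP-hard and solved it by integer linear programming (ILP). The same problem is now studied under the names of counterfactual explanation, recourse and robustness verification.

A decade of work has produced better exact solvers [18, 20] and stronger hardness results [3, 17, 26]. The known polynomial-time guarantees cover stumps, few trees, few features, or trees that are trained not to interact [1, 6, 8, 26]. Cui et al. identified high dimension as the main obstacle for their method, and it has remained one.

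However, a deployed model serves a population, and a method that is fast and provably good for 99% of it would meet most needs. Worst-case hardness does not exclude such a method. There is also a modeling choice to make. Cui et al. let the user choose an exponent $p$, giving the Hamming, Manhattan and Euclidean costs for $p=0,1,2$. In their ILP, this choice only changes some coefficients. We show that on typical inputs it decides whether the problem is tractable.

To see why $p=1$ is special, consider a vote among $M$ stumps on different features. Shifting the vote by one standard deviation requires about $\sqrt M$ features to cross their thresholds. A typical input has that many features within distance $O(1/\sqrt M)$ of a threshold, so the shift costs about $M^{(1-p)/2}$. If $p\ne1$, votes of different sizes have very different prices. A hard problem can then be hidden in a part of the model that has negligible variance and is cheap to manipulate. If $p=1$, the price does not depend on $M$. Our main task is to show that no pattern of interactions among the trees can then hide such a problem.

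Our contributions are the following. The assumptions are stated in Sections 2 and 3.

- We give an approximation scheme for OAE with the Manhattan cost. It applies to every ATM of bounded depth, succeeds on most inputs, and never returns a wrong answer.
- We prove that every other $\ell_p$ cost is hard to approximate on random inputs.
- We give a polynomial-time scheme for random forests without any bound on the depth.
- We prove that models that are close in mean square agree on their Manhattan-optimal actions, with no dependence on the dimension, and that this fails for every $p\neq1$.

Section 2 describes the models, costs and populations. Section 3 states the main theorems and proves the negative results. Sections 4 and 5 develop the two algorithms. We review related work in Section 6 and conclude in Section 7.

## 2. ADDITIVE TREE MODELS

### 2.1 General model

An **additive tree model** is a function
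$$F(\mathbf x)=\sum_{t=1}^T w_tf_t(\mathbf x),\qquad \mathbf x\in[0,1]^D,$$
where each $f_t$ is a decision tree with axis-parallel splits. For boosted trees, the weights and leaf values are arbitrary. We call $F$ a **forest** if the leaf values lie in $[0,1]$ and the weights are nonnegative and sum to one. A leaf *constrains* a feature if the path to the leaf splits on it.

As in [10], the splitting points of all the trees cut each feature into intervals called **partitions**. We discard features that are never split. A **cell** $y=(y_1,\dots,y_D)$ selects one partition for each feature. Since $F$ is constant on a cell, we write $F(y)$ for its value there.

### 2.2 Actions and costs

Let $c$ be the cell that contains the input $\mathbf x$. An **action** is a cell $y$, and $S(y)=\{i:y_i\ne c_i\}$ is the set of features it changes. Its cost is
$$\ell(\mathbf x,y)=\sum_{i\in S(y)}C_{i,y_i},$$
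where the entry $C_{i,j}\ge0$ of the cost matrix depends only on $x_i$. For $p\ge0$, the **$\ell_p$ cost** with weights $\beta_i$ is given by
$$C_{i,j}=\beta_i\,\mathrm{dist}(x_i,\text{partition }j)^p\qquad(j\neq c_i).$$
We write $u_i=\min_{j\ne c_i}C_{i,j}$ for the cost of the cheapest change to feature $i$.

Let $N\ge D$ be the size of the input, including the cost matrix. We do not track the rounding of square roots and eigenvectors. The error tolerances in our algorithms are independent of $N$, so polynomially many bits suffice.

### 2.3 Populations

*Definition 1.* In the **standard setting** with parameter $B\ge2$, the input $\mathbf x$ is uniform on $[0,1]^D$, every partition has length at least $1/B$, and $1\le\beta_i\le B$.

This describes any independent continuous features measured in percentiles. Costs based on percentile shifts were proposed in [25], and splitting on a fixed set of quantiles is common in boosting [9]. When a budget is given, our algorithms also allow dependent features and general cost matrices.

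*Definition 2.* A population and a cost matrix are **$(B,\varphi)$-smooth** if there is a latent variable $Z$ such that, conditionally on $Z$:

1. the features are independent;
2. every partition has probability at least $1/B$;
3. $\Pr[u_i\le t\mid c_i]\le\varphi t$ for all $i$ and all $t\ge0$.

The algorithms do not need to know $Z$.

*Example 1.* The standard setting with $p=1$ is $(B,2B)$-smooth. More generally, let $Z$ be an arbitrarily distributed profile, and let $\mathbf x$ be obtained from it by independent measurement noise, with conditional densities between $1/s$ and $s$ on $[0,1]$. With the same partitions and costs, this is $(sB,2s^2B)$-smooth. □

## 3. ACTION EXTRACTION ON TYPICAL INPUTS

*Definition 3.* For a target $z$, let $\mathrm{OPT}(\mathbf x,z)=\min\{\ell(\mathbf x,y):F(y)\ge z\}$. An action $y$ is **$\Delta$-optimal** if
$$F(y)\ge z-\Delta\qquad\text{and}\qquad \ell(\mathbf x,y)\le \mathrm{OPT}(\mathbf x,z).$$

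Let $\sigma^2=\mathrm{Var}\,F(\mathbf x)$. In the standard setting it can be computed by summing over pairs of leaves. We measure $\Delta$ against $\sigma$, which can be far smaller than the range of $F$ or the total weight of its trees. Throughout, $0<\delta,\varepsilon<1$.

**THEOREM 1.** *Consider the standard setting, ATMs of depth at most $q$, and targets with $\Pr[F(\mathbf x)\ge z]\ge\delta$.*

*(a) For $p=1$, a deterministic algorithm with running time $f(q,B,\delta,\varepsilon)\,N^{O(1)}$ either returns an $\varepsilon\sigma$-optimal action or reports failure. For every $F$ and $z$, it reports failure on at most an $\varepsilon$ fraction of the inputs $\mathbf x$.*

*(b) Fix $p\in[0,\infty)$ with $p\ne1$, and let $q=4$, $B=2$, $\delta=1/5$ and $\beta_i=1$. Unless NP = RP, no randomized polynomial-time algorithm finds, for every $F$ and $z$, an action with*
$$F(y)\ge z-\sigma/10\qquad\text{and}\qquad \ell(\mathbf x,y)\le D^{|p-1|/8}\,\mathrm{OPT}(\mathbf x,z)$$
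*with probability at least $2/3$ over $\mathbf x$ and its own coins.*

For a forest the output is a vote share, and an absolute tolerance is natural. With this tolerance, no bound on the depth is needed.

**THEOREM 2.** *Consider the standard setting with $p=1$, forests of any depth, and targets with $\Pr[F(\mathbf x)\ge z]\ge\delta$. A randomized algorithm with running time $N^{f(B,\delta,\varepsilon)}$ returns an $\varepsilon$-optimal action with probability at least $1-\varepsilon$ over $\mathbf x$ and its own coins.*

The third theorem compares $F$ with a second model $F'$, such as a retrained one. We write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$ for a random variable $X$.

**THEOREM 3.** *Let $F$ and $F'$ have depth at most $q$ and common partitions in the standard setting. Let $\Pr[F(\mathbf x)\ge z]\ge\delta$, and let OPT refer to $F$.*

*(a) For $p=1$ and all but an $\varepsilon$ fraction of inputs, every action of cost at most $\mathrm{OPT}(\mathbf x,z)$ satisfies $|F(y)-F'(y)|\le f(q,B,\delta,\varepsilon)\,\|F-F'\|_2$.*

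*(b) For every $p\ne1$ there are examples with $q=1$, $B=2$, $\delta=1/5$ and $\|F-F'\|_2$ arbitrarily small in which, for at least 40% of the inputs, every optimal action has $F(y)-F'(y)\ge1/4$.*

We prove the negative statements first. Fix $p\ne1$, a large integer $k$ depending only on $p$, and integers $1\le L\le n$. Take blocks $1,\dots,n$ with $M$ features each, and a block $0$ with $M_0$ features, where
$$(M,M_0)=\begin{cases}(L^2,\ n^{2k}),&p<1,\\ ((2n)^{2k},\ 1),&p>1.\end{cases}$$
Thus $D=nM+M_0$ is polynomial in $n$. Split every feature at $1/2$, and assign the signs $-1$ and $+1$ to its two partitions. Let $\zeta_a$ be the sum of the signs in block $a$, divided by the square root of the block size.

**LEMMA 1.** *For large $n$ there are numbers $t_1,t_2$ with $D^{|p-1|/8}t_1<t_2$ such that the following hold together with probability at least $0.43$.*

1. *Every vector $(\zeta_1,\dots,\zeta_n)\in\{-L,L\}^n$ can be reached at cost at most $t_1$ without changing block $0$.*
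2. *Every action that raises $\zeta_0$ by more than $1/4$ costs at least $t_2$.*
3. *$-5\le\zeta_0(\mathbf x)\le0$.*

PROOF. By symmetry and Chebyshev's inequality, item 3 has probability at least $1/2-1/25=0.46$. We show that items 1 and 2 hold with probability at least $0.98-o(1)$.

a) Let $p<1$. Making all the signs in a block equal gives $\zeta_a=\pm L$, so we can take $t_1=n^3$. Raising $\zeta_0$ by more than $1/4$ changes more than $\sqrt{M_0}/8$ features. The number of features of block $0$ within distance $1/(64\sqrt{M_0})$ of $1/2$ is binomial with mean $\sqrt{M_0}/32$. It is at most $\sqrt{M_0}/16$ with probability $1-o(1)$. Hence we can take $t_2=M_0^{(1-p)/2}/1024$. Since $D\le2M_0$, the required inequality holds for large $k$.

b) Let $p>1$. By Chebyshev's inequality and a union bound, two events hold with probability $1-o(1)$ in all blocks $a\ge1$. First, $|\zeta_a|\le n$. Second, on each side of $1/2$ there are at least $n\sqrt M$ features within distance $2n/\sqrt M$ of it. The sum of the signs and $L\sqrt M$ are both even, so at most $n\sqrt M$ changes of these features give $\zeta_a=\pm L$. We can therefore take
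$$t_1=n^2\sqrt M\,(2n/\sqrt M)^p=2^pn^{p+2}M^{-(p-1)/2}.$$
Since $D\le M^2$, we have $D^{(p-1)/8}t_1\to0$ for large $k$. Item 2 holds with $t_2=100^{-p}$ with probability $0.98$. □

PROOF OF THEOREM 1(b). Consider $m$ equations $\prod_{a\in e}\xi_a=\chi_e$ over $\xi\in\{-1,1\}^n$, each on three distinct variables. Håstad [15] proved that, for every constant $\eta>0$, it is NP-hard to distinguish systems in which a $1-\eta$ fraction of the equations can be satisfied (yes-instances) from those in which at most a $1/2+\eta$ fraction can be satisfied (no-instances). Take $\eta=10^{-6}$, $L=100$ and $z=1/2$, and define
$$G(\xi)=\frac1m\sum_e\Big(\chi_e\prod_{a\in e}\xi_a-\frac16\sum_{a\in e}\xi_a^4\Big),\qquad F=\zeta_0+12\,G(\zeta_1/L,\dots,\zeta_n/L).$$
This is a polynomial of degree four in the signs, and hence an ATM of depth four and polynomial size.

Since $\mathbb E\zeta_a^2=1$ and $\mathbb E\zeta_a^8\le105$, we have $\|12G\|_2\le12(L^{-3}+6L^{-4})<10^{-4}$. Thus $\sigma<1.001$. Also $\Pr[F\ge z]\ge\Pr[\zeta_0\ge0.6]-10^{-6}\ge1/5$ for large $n$, using the central limit theorem when $p<1$.

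Consider a no-instance and any $\xi\in\mathbb R^n$. Let $\bar\xi$ be $\xi$ clipped to $[-12,12]^n$. We claim that the summand of equation $e$ is at most $\chi_e\prod_{a\in e}\bar\xi_a$. This is clear if $\mu=\max_{a\in e}|\xi_a|\le12$. Otherwise the summand is at most $\mu^3-\mu^4/6\le-12^3$. A multilinear function on a cube is maximized at a vertex. Hence every action has $12G\le12^4\cdot2\eta<0.05$.

Now consider a yes-instance. Some $\xi\in\{-1,1\}^n$ has $G(\xi)\ge1/2-2\eta$. On the event of Lemma 1, this gives $\mathrm{OPT}\le t_1$. If the algorithm also succeeds, its action costs less than $t_2$, so it has $\zeta_0\le1/4$. Since it has $F\ge0.39$, it has $12G\ge0.14$. This happens with probability at least $0.43-1/3$.

We sample $\mathbf x$, run the algorithm, and accept if its action has $12G\ge0.14$. This test accepts yes-instances with constant probability and never accepts no-instances. Hence NP = RP. □

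PROOF OF THEOREM 3(b). Take $L=n$, $z=1/2$, $F'=\zeta_0$ and $F=\zeta_0+6\zeta_1/n$. Then $\|F-F'\|_2=6/n$, and $\Pr[F\ge z]\ge1/5$ for large $n$. On the event of Lemma 1, $\mathrm{OPT}\le t_1<t_2$. Every optimal action then has $F\ge1/2$ and $F'\le1/4$. □

## 4. A SCREENING AND LINEAR PROGRAMMING APPROACH

Our approach to Theorem 1(a) has five parts: 1) a bound on the optimal cost, 2) a measure of feature importance for an individual, 3) a bound on what a budget can buy, 4) a rule that discards features that are too expensive for their importance, and 5) a search over the remaining features. We treat the parts in this order and then combine them.

### 4.1 Optimal cost

The typical Manhattan cost does not grow with the dimension. The proof uses the coupling method of Marton [19] and Talagrand [23].

**LEMMA 2.** *In the standard setting with $p=1$, every ATM with $\Pr[F(\mathbf x)\ge z]\ge\delta$ satisfies*
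$$\mathbb E\,\mathrm{OPT}(\mathbf x,z)\le\tfrac14B^2\ln(1/\delta).$$

PROOF. Let $\mu=\prod_i\mu_i$ be the law of $c$, and let $\nu$ be $\mu$ conditioned on $F\ge z$. We build an action $y$ with law $\nu$, one feature at a time.

Given $y_1,\dots,y_{i-1}$, let $\pi$ be the conditional law of $y_i$ under $\nu$, and let $\Pi_j$ be its cumulative sums. Choose $y_i=j$ when $\Pi_{j-1}<x_i\le\Pi_j$. The cumulative sums $b_j$ of $\mu_i$ are the splitting points of feature $i$. If $y_i\ne c_i$ and $b_j$ is the last splitting point crossed, then $x_i$ lies between $b_j$ and $\Pi_j$, and the distance moved is $|x_i-b_j|$. By Pinsker's inequality, the expected distance is therefore at most
$$\sum_j\frac{(\Pi_j-b_j)^2}{2}\le\frac B2\,d_{\rm TV}(\pi,\mu_i)^2\le\frac B4\,\mathrm{KL}(\pi\|\mu_i).$$
By the chain rule, the expected divergences sum to $\mathrm{KL}(\nu\|\mu)\le\ln(1/\delta)$. Finally, $\beta_i\le B$. □

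It therefore suffices to solve the problem under a constant budget $R$. Sections 4.2–4.5 apply to any $(B,\varphi)$-smooth setting and any ATM of depth at most $q$. We divide the costs by $R$ and call an action **affordable** if it costs at most $1$. Put $\kappa=\max(1,\varphi R)$. Given $Z$ and $c$, the $u_i$ are independent and $\Pr[u_i\le t]\le\kappa t$. For $b\ge0$ and $\lambda>0$, this implies
$$\mathbb E\,(b-\lambda u_i)_+=\lambda\int_0^{b/\lambda}\Pr[u_i\le t]\,dt\le\frac{\kappa b^2}{2\lambda}.\tag{1}$$

### 4.2 Feature importance

For a nonempty set $J$ of features, define the mixed difference
$$A_J(y)=\sum_{V\subseteq J}(-1)^{|J\setminus V|}F(y_V,c_{-V}),$$
where $(y_V,c_{-V})$ agrees with $y$ on $V$ and with $c$ elsewhere. By Möbius inversion,
$$F(y)-F(c)=\sum_{\emptyset\ne J\subseteq S(y)}A_J(y).\tag{2}$$
The function $A_J$ depends only on $y_J$. It vanishes unless some leaf constrains all of $J$, so at most $2^qN$ sets matter, each of size at most $q$.

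*Definition 4.* **(Feature importance.)** Let $a_\emptyset=0$, and define nonnegative numbers by
$$a_J^2=\sum_{y_J}A_J(y)^2,\qquad \alpha_i^2=\sum_{J\ni i}a_J^2,\qquad \alpha^2=\sum_Ja_J^2.$$
We call $\alpha_i$ the importance of feature $i$ at $\mathbf x$.

These quantities depend on $\mathbf x$ only through $c$, and $\sum_i\alpha_i^2\le q\alpha^2$.

**LEMMA 3.** $\mathbb E\,\alpha^2\le(1+2B)^q\sigma^2$.

PROOF. Condition on $Z$. Write $F=\sum_UF_U$ in the Hoeffding decomposition [16], in which $F_U$ depends only on the features in $U$ and has mean zero in each of them. We have $F_U=0$ for $|U|>q$. If $c'$ is an independent copy of $c$, then
$$A_J(c')=\sum_{U\supseteq J}\ \sum_{V\subseteq J}(-1)^{|J\setminus V|}F_U(c'_V,c_{U\setminus V}).$$
The terms involve different sets of independent variables, so they are orthogonal. Each value of $c'_J$ has probability at least $B^{-|J|}$. Therefore
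$$\mathbb E\,a_J^2\le B^{|J|}\,\mathbb E\,A_J(c')^2=(2B)^{|J|}\sum_{U\supseteq J}\mathbb EF_U^2.$$
The sum over nonempty $J$ is at most $(1+2B)^q\,\mathrm{Var}(F\mid Z)$. It remains to use $\mathbb E\,\mathrm{Var}(F\mid Z)\le\sigma^2$. □

### 4.3 The effect of a budget

In Sections 4.3–4.5 we condition on $Z$ and $c$. The importances are then fixed, and only the costs are random. For a nonnegative vector $b$, consider the fractional knapsack value
$$\mathrm{Kn}(b)=\max\Big\{\sum_ib_is_i:\ s\in[0,1]^D,\ \sum_iu_is_i\le1\Big\}.$$
The next lemma says that it is controlled by the Euclidean norm of $b$. To handle interactions, we allow each profit to depend on the preceding costs.

**LEMMA 4.** *If each $b_i\ge0$ is a bounded function of $u_1,\dots,u_{i-1}$, then*
$$\|\mathrm{Kn}(b)\|_3\le13\kappa\Big(\sum_i\|b_i\|_3^2\Big)^{1/2}.$$

PROOF. Let $\lambda_i=(b_1^2+\dots+b_i^2)^{1/2}$, $X_i=(b_i-\lambda_iu_i)_+$ and $Y_i=X_1+\dots+X_i$. Write $\lambda=\lambda_D$ and $Y=Y_D$. Since $b_i\le\lambda u_i+X_i$, we have $\mathrm{Kn}(b)\le\lambda+Y$.

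If $\lambda_i=0$, then $X_i=0$. Otherwise (1) gives
$$\mathbb E[X_i\mid u_1,\dots,u_{i-1}]\le\frac{\kappa b_i^2}{2\lambda_i}\le\kappa(\lambda_i-\lambda_{i-1}).$$
We also have $Y_i^3-Y_{i-1}^3\le3X_i(Y_{i-1}+b_i)^2$. The quantity $Y_{i-1}+b_i$ is determined by $u_1,\dots,u_{i-1}$ and is at most $Y+\lambda$. Taking expectations, summing over $i$, and applying Hölder's inequality, we get
$$\|Y\|_3^3\le3\kappa\,\mathbb E[\lambda(Y+\lambda)^2]\le3\kappa\|\lambda\|_3(\|Y\|_3+\|\lambda\|_3)^2.$$
If $\|Y\|_3>\|\lambda\|_3$, this gives $\|Y\|_3\le12\kappa\|\lambda\|_3$. The same bound is trivial in the other case. Finally, $\|\lambda\|_3^2=\|\sum_ib_i^2\|_{3/2}\le\sum_i\|b_i\|_3^2$. □

We now nest these knapsacks. Let $g=(g_J)$ be nonnegative numbers indexed by sets of features. If $g_J=0$ for all nonempty $J$, put $\Phi(g)=g_\emptyset$. Otherwise put
$$\Phi(g)=g_\emptyset+\mathrm{Kn}\big(\Phi(g^{(1)}),\dots,\Phi(g^{(D)})\big),$$
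where $g^{(i)}_J=g_{J\cup\{i\}}$ for $J\subseteq\{1,\dots,i-1\}$, and $g_J^{(i)}=0$ for all other $J$. The recursion takes time polynomial in $D$ and the number of nonzero entries.

**LEMMA 5.** *Suppose that $g_J=0$ whenever $|J|>d$.*

1. *$\Phi(g)$ depends on $u_i$ only if $g_J>0$ for some $J\ni i$.*
2. *$\sum_{J\subseteq S}g_J\le\Phi(g)$ for every $S$ with $\sum_{i\in S}u_i\le1$.*
3. *$\|\Phi(g)\|_3\le(14\kappa)^d(\sum_Jg_J^2)^{1/2}$.*

PROOF. We use induction on $d$, the case $d=0$ being clear. If $i$ belongs to no set with $g_J>0$, then no profit depends on $u_i$ and item $i$ has profit zero. This proves item 1. Grouping the sets by their largest element gives
$$\sum_{J\subseteq S}g_J\le g_\emptyset+\sum_{i\in S}\Phi(g^{(i)})\le\Phi(g),$$
which is item 2. By item 1, $\Phi(g^{(i)})$ depends only on $u_1,\dots,u_{i-1}$. Lemma 4 then gives
$$\|\Phi(g)\|_3\le g_\emptyset+13\kappa(14\kappa)^{d-1}\Big(\sum_{J\ne\emptyset}g_J^2\Big)^{1/2},$$
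which implies item 3. □

Put $H=(14\kappa)^q$. Apply Lemma 5 to $g=a$, use (2), and average over $Z$ and $c$ with Lemma 3. We obtain a **maximal inequality** that does not involve $D$ or $T$:
$$\mathbb E\max_{y\text{ affordable}}\big(F(y)-F(\mathbf x)\big)^2\le H^2(1+2B)^q\sigma^2.\tag{3}$$

We also need a bound for each feature. Let $\Phi_i=\Phi(g)$, where $g_J=a_{J\cup\{i\}}$ if $i\notin J$ and $g_J=0$ otherwise. By Lemma 5, $\Phi_i$ is independent of $u_i$, and for every affordable $y$,
$$\sum_{J:\ i\in J\subseteq S(y)}|A_J(y)|\le\Phi_i,\qquad\qquad\|\Phi_i\|_3\le H\alpha_i.\tag{4}$$

### 4.4 Feature screening

In this subsection and the next, we scale $F$ so that $\alpha=1$. Given $0<\eta,\gamma<1$, put
$$K=\frac{q\kappa H^3}{\gamma\eta^3},\qquad\Lambda=\frac{q\kappa K}{\gamma}.$$

*Definition 5.* The **pool** is $P=\{i:u_i<K\alpha_i\}$.

**LEMMA 6.** *With probability at least $1-3\gamma$,*
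$$\sum_{i\notin P}(\Phi_i-\eta u_i)_+\le\eta,\qquad\sum_{i\in P}\alpha_i\le\Lambda,\qquad\sum_{J\subseteq P}\frac{a_J^2}{\prod_{i\in J}\alpha_i}\le\Lambda^q.\tag{5}$$
*When (5) holds, undoing all the changes outside $P$ alters the output of any affordable action by at most $2\eta$.*

PROOF. A feature with $\alpha_i=0$ has $\Phi_i=0$. Any other feature contributes to the first sum only if $\Phi_i>\eta K\alpha_i$. By independence, (1) and (4), its expected contribution is at most
$$\frac{\kappa}{2\eta}\,\mathbb E\big[\Phi_i^2\,\mathbf 1\{\Phi_i>\eta K\alpha_i\}\big]\le\frac{\kappa\,\mathbb E\Phi_i^3}{2\eta^2K\alpha_i}\le\frac{\kappa H^3\alpha_i^2}{2\eta^2K}.$$
So the first sum has mean at most $\gamma\eta/2$.

The events $i\in P$ are independent, with probabilities at most $\kappa K\alpha_i$. The second sum thus has mean at most $q\kappa K=\gamma\Lambda$, and the third has mean at most $(\kappa K)^q\le\gamma\Lambda^q$. Markov's inequality gives (5).

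By (2) and (4), undoing the changes outside $P$ alters $F(y)$ by at most
$$\sum_{i\in S(y)\setminus P}\Phi_i\le\eta\sum_{i\in S(y)}u_i+\sum_{i\notin P}(\Phi_i-\eta u_i)_+\le2\eta.\qquad\square$$

*Example 2.* For a vote among $D$ stumps that split at $1/2$, we have $\alpha_i=1/\sqrt D$. In the standard setting the pool has $\Theta(\sqrt D)$ features, and gaining one standard deviation requires $\Omega(\sqrt D)$ changes. Neither enumerating the subsets of the pool nor enumerating sparse actions gives a polynomial-time algorithm. □

### 4.5 Searching the pool

The last two bounds in (5) make the problem on the pool resemble a dense constraint satisfaction problem. We solve it by scaling and low-rank approximation, following Fernandez de la Vega et al. [13].

**LEMMA 7.** *Suppose that (5) holds. In time $2^{(B\Lambda/\eta)^{O(q)}}N^{O(1)}$ we can compute a list of actions with the following property. For every $y$ with $S(y)\subseteq P$, some listed $y'$ has $\ell(\mathbf x,y')\le\ell(\mathbf x,y)$ and $|F(y')-F(y)|\le\eta$.*

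PROOF. Encode such an action by $v_{ij}=\mathbf 1\{y_i=j\}$ for $i\in P$ and $j\ne c_i$. Put $\omega_{ij}=\sqrt{\alpha_i}\,v_{ij}$, so that $|\omega|^2\le\Lambda$ in the Euclidean norm. By (2),
$$F(y)-F(c)=\sum_{k=1}^q\langle Q_k,\omega^{\otimes k}\rangle.$$
Here the tensor $Q_k$ has the entries $A_J/\prod_{i\in J}\sqrt{\alpha_i}$ for $|J|=k$, placed with the features in increasing order, and zeros elsewhere. By (5), the squares of the entries of all the $Q_k$ sum to at most $\Lambda^q$.

Let $Q_{k,s}$ be $Q_k$ written as a matrix whose rows correspond to its $s$-th index. The matrix $W=\sum_{k,s}Q_{k,s}Q_{k,s}^\top$ is positive semidefinite, with trace at most $q\Lambda^q$. For two actions with vectors $\omega$ and $\omega'$, replace one tensor factor at a time and use the Cauchy–Schwarz inequality. This gives
$$|F(y)-F(y')|\le\Lambda^{q/2}\sum_{k,s}|Q_{k,s}^\top(\omega-\omega')|\le q\Lambda^{q/2}\sqrt{(\omega-\omega')^\top W(\omega-\omega')}.\tag{6}$$

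Put $\tau=\eta/(q\Lambda^{q/2})$ and $h=\tau/\sqrt{8q\Lambda^q}$. Let $e_1,\dots,e_r$ be the orthonormal eigenvectors of $W$ with eigenvalues above $\tau^2/(8\Lambda)$. Then $r\le8q\Lambda^{q+1}/\tau^2$. Since $|\omega-\omega'|^2\le4\Lambda$, the other eigenvectors contribute at most $\tau^2/2$ to the quadratic form in (6). If
$$|\langle e_s,\omega-\omega'\rangle|\le2h\qquad\text{for } s=1,\dots,r,\tag{7}$$
then $e_1,\dots,e_r$ contribute at most $4h^2q\Lambda^q=\tau^2/2$. Hence (7) implies $|F(y)-F(y')|\le\eta$. If $r=0$, the list containing only $c$ suffices.

Otherwise, cover $[-\sqrt\Lambda,\sqrt\Lambda]^r$ by boxes of side $h$. Call $i\in P$ *heavy* if $\alpha_i>h^2/r$. There are at most $\Lambda r/h^2$ heavy features. For every box and every integral assignment to the heavy features, solve the following linear program in the remaining variables:
$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_{i,j}C_{i,j}v_{ij}\\ \text{subject to}\quad&\textstyle v_{ij}\ge0,\quad\sum_jv_{ij}\le1\quad(i\in P),\\&(\langle e_1,\omega\rangle,\dots,\langle e_r,\omega\rangle)\text{ lies in the box.}\end{aligned}\tag{8}$$

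If (8) is feasible, take an optimal vertex. At most $r$ features are fractional there. Indeed, each fractional feature can be perturbed in two opposite directions within its own simplex. Among $r+1$ such perturbations, some nonzero combination preserves all the $\langle e_s,\omega\rangle$, which is impossible at a vertex.

Set the variables of the fractional features to zero, and add the resulting action to the list. This rounding does not increase the cost, and it moves $\omega$ by at most $\sqrt{r\cdot h^2/r}=h$.

Every $y$ with $S(y)\subseteq P$ is feasible for one of the programs. The action listed for that program costs no more than $y$ and satisfies (7). The number of programs is at most $(2\sqrt\Lambda/h+1)^rB^{\Lambda r/h^2}$, which gives the time bound. □

### 4.6 Overall algorithm

**THEOREM 4.** *Consider a $(B,\varphi)$-smooth setting, an ATM of depth at most $q$ with given $\sigma$, any target $z$, and a budget $R$. Let $\kappa=\max(1,\varphi R)$. A deterministic algorithm with running time*
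$$2^{(B\kappa/\varepsilon)^{O(q^2)}}N^{O(1)}$$
*returns an $\varepsilon\sigma$-optimal action, correctly reports that $\mathrm{OPT}>R$, or reports failure. It reports failure with probability at most $\varepsilon$ over $\mathbf x$.*

PROOF. Put $\gamma=\varepsilon/4$, $\Gamma=\sqrt{(1+2B)^q/\gamma}$ and $\eta=\varepsilon/(3\Gamma)$. The algorithm is as follows.

1. Compute the importances. If $\alpha=0$, then $F$ is constant by (2), and we answer directly.
2. Report failure if $\alpha>\Gamma\sigma$, or if (5) does not hold for $F/\alpha$.
3. Compute the list of Lemma 7. Return its cheapest affordable action with $F\ge z-\varepsilon\sigma$. If there is none, report that $\mathrm{OPT}>R$.

By Lemmas 3 and 6, step 2 reports failure with probability at most $4\gamma=\varepsilon$. Suppose that it does not.

If $\mathrm{OPT}\le R$, take an optimal action and undo its changes outside $P$. By Lemmas 6 and 7, the list contains an action of cost at most OPT with $F\ge z-3\eta\alpha\ge z-\varepsilon\sigma$. If $\mathrm{OPT}>R$, any returned action is cheaper than OPT. The answer is correct in both cases. □

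PROOF OF THEOREMS 1(a) AND 3(a). Take $R=1+B^2\ln(1/\delta)/\varepsilon$. By Lemma 2, $\Pr[\mathrm{OPT}>R]\le\varepsilon/4$.

For Theorem 1(a), apply Theorem 4 with $\varphi=2B$ and accuracy $\varepsilon/2$, and treat a report of $\mathrm{OPT}>R$ as a failure.

For Theorem 3(a), apply (3) to the ATM $F-F'$. The maximum of $|F-F'|$ over actions of cost at most $R$ then has $L^2$ norm at most $(1+H(1+2B)^{q/2})\|F-F'\|_2$. It exceeds $\sqrt{2/\varepsilon}$ times this bound with probability at most $\varepsilon/2$. □

For most targets, the tolerance can be moved from the output to the cost.

**COROLLARY 1.** *In the setting of Theorem 1(a), let $\sigma>0$ and $\Pr[F(\mathbf x)\ge z_0]\ge\delta$, and let $z$ be uniform on $[z_0-\sigma,z_0]$. In time $f(q,B,\delta,\varepsilon)N^{O(1)}$, with probability at least $1-\varepsilon$ over $\mathbf x$ and $z$, we can find an action with $F(y)\ge z$ and $\ell(\mathbf x,y)\le(1+\varepsilon)\,\mathrm{OPT}(\mathbf x,z)$.*

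PROOF. Implied constants depend on $q$, $B$ and $\delta$. If $F(\mathbf x)\ge z$, change nothing. Otherwise apply Theorem 1(a) with a small accuracy $\rho$ and target $z+\rho\sigma$. Except with probability $2\rho$, this target is at most $z_0$ and we obtain $F(y)\ge z$ at cost at most $\mathrm{OPT}(\mathbf x,z+\rho\sigma)$.

Since OPT is nonnegative and nondecreasing in the target,
$$\frac1\sigma\int_{z_0-\sigma}^{z_0-\rho\sigma}\big(\mathrm{OPT}(\mathbf x,z+\rho\sigma)-\mathrm{OPT}(\mathbf x,z)\big)\,dz\le\rho\,\mathrm{OPT}(\mathbf x,z_0).$$
By Lemma 2, the excess cost is at most $\sqrt\rho$, except with probability $O(\sqrt\rho)$. This suffices unless $\mathrm{OPT}(\mathbf x,z)<t$, where $t=\sqrt\rho/\varepsilon$.

In that case $z$ lies in $(F(\mathbf x),F(\mathbf x)+G_t]$, where $G_t$ is the largest gain available at cost at most $t$. For $t\le1$, use (4) with $R=1$ to get $G_t\le\lambda t+\sum_i(\Phi_i-\lambda u_i)_+$. With $\lambda=\sigma/\sqrt t$, (1) and Lemma 3 give $\mathbb EG_t=O(\sigma\sqrt t)$. So this case has probability $O(\sqrt t)$. Taking $\rho$ small enough completes the proof. □

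### 4.7 Discussions

**Necessity of the assumptions.** Take the reduction of Section 3 with $p=1$, $M=L^2$ and $M_0=1$. It still proves hardness whenever changing all of blocks $1,\dots,n$ is cheaper than changing block $0$. Each of the following relaxations allows this:

- The input is adversarial, and the features of these blocks lie within $n^{-2}$ of $1/2$.
- The weights are unbounded, and block $0$ has weight $n^2$.
- The bins are unbounded, and the signs in these blocks alternate over $2n^2$ equal partitions.

If the target may be arbitrarily rare, we can simply delete block $0$. Thus none of these four assumptions can be removed from Theorem 1(a) unless NP = RP.

**Efficiency.** The exponent of $N$ in Theorem 4 is an absolute constant, but the other factor is very large. Our results classify the complexity of the problem, and we make no claim of a practical speedup. The screening rule is cheap and has a checkable error bound, so it could also be used before an ILP solver.

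**Individualization.** Cui et al. view an optimal action as a selection of features for one individual. The pool gives such a selection before any optimization, by comparing each feature's cost with its importance. Our guarantees concern models, however, and not real outcomes. By Lemma 2, an optimal action typically changes a smooth score such as $\sum_ix_i/\sqrt D$ by only $O(1/\sqrt D)$. The common partitions in Theorem 3 therefore matter.

## 5. UNPRUNED RANDOM FORESTS

For forests we use a different algorithm. It samples trees and tries the single changes suggested by the leaves that the current action reaches. The analysis follows an optimal action, as in Schöning's algorithm for satisfiability [21].

**THEOREM 5.** *Consider a $(B,\varphi)$-smooth setting, a forest of any depth, any target $z$, and a budget $R$. Let $\kappa=\max(1,\varphi R)$. A randomized algorithm runs in time $(e^\kappa N/\varepsilon)^{O(B^2\kappa/\varepsilon)}$ and, with probability at least $1-\varepsilon$ over $\mathbf x$ and its own coins, returns an $\varepsilon$-optimal action or correctly reports that $\mathrm{OPT}>R$.*

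PROOF. Divide the costs by $R$ as before, and put
$$\gamma=\varepsilon/4,\quad d=\Big\lceil2B\Big(2\kappa+\ln\frac{2N}{\varepsilon\gamma}\Big)\Big\rceil,\quad r=\lceil2/\varepsilon\rceil,\quad b=rdB,\quad\Psi=e^{4b\kappa}/\gamma.$$
Call a leaf *short* if it constrains at most $d$ features, and *long* otherwise. The procedure SEARCH$(y)$ has three steps.

1. If $y$ is not affordable, return. Otherwise record $y$.
2. Draw $r$ trees independently, with probabilities $w_t$.
3. For every drawn tree in which $y$ reaches a short leaf, every feature $i\notin S(y)$ that this leaf constrains, and every partition $j\ne c_i$, call SEARCH on $y$ with $y_i$ replaced by $j$.

Run SEARCH$(c)$ independently $m=\lceil8\Psi\ln(1/\gamma)\rceil$ times, stopping early if more than $m\Psi/\gamma$ records are made. Return the cheapest record with $F\ge z-\varepsilon$. If there is none, report that $\mathrm{OPT}>R$. The time is polynomial in $N$ and $\Psi$, as required. The answer is always correct if $\mathrm{OPT}>R$.

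a) *Long leaves are rarely reachable.* Consider a leaf that constrains $k$ features. Given $Z$, each of them independently violates its constraint at $\mathbf x$ with probability at least $1/B$. Let $U$ be the sum of the $u_i$ over the violating features. Reaching the leaf costs at least $U$. Since $\mathbb E[e^{-2\kappa u_i}\mid Z,c_i]\le1/2$,
$$\Pr[U\le1]\le e^{2\kappa}\,\mathbb Ee^{-2\kappa U}\le e^{2\kappa}\Big(1-\frac1{2B}\Big)^k.$$
For a long leaf this is at most $\varepsilon\gamma/(2N)$. By Markov's inequality, except with probability $\gamma$, the trees in which some affordable action reaches a long leaf have total weight at most $\varepsilon/2$.

b) *The search is small.* Let $m_k(\mathbf x)$ be the expected number of records at recursion depth $k$ in one run. Without the test in step 1, the recursion would depend only on $c$ and the coins, and would make at most $b^k$ calls at depth $k$. Each such call changes $k$ distinct features. Given $Z$ and $c$, their $u_i$ stochastically dominate independent uniform variables on $[0,1/\kappa]$. The call is therefore affordable with probability at most $\kappa^k/k!$. Thus $\mathbb E\sum_k4^km_k(\mathbf x)\le e^{4b\kappa}$. Except with probability $\gamma$,
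$$\sum_k4^km_k(\mathbf x)\le\Psi.\tag{9}$$

c) *The search finds a good action.* Fix an $\mathbf x$ that satisfies the conclusions of a) and b) and has an affordable optimal action $y^*$. Call $y$ a *part* of $y^*$ if $y_i\in\{c_i,y_i^*\}$ for all $i$. Every part costs at most OPT.

Suppose that SEARCH is called on a part $y$ with $F(y)<z-\varepsilon$. The trees in which $y$ and $y^*$ reach different leaves have weight more than $\varepsilon$. By a), those in which the leaf of $y$ is also short have weight at least $\varepsilon/2$. One of them is drawn with probability at least $1-(1-\varepsilon/2)^r\ge1/2$. Its leaf constrains a feature $i$ with $y_i\ne y_i^*$, and hence $y_i=c_i$. So step 3 calls SEARCH on a part with one more change.

Follow these calls from $c$. With probability at least $2^{-k}$, a run either records a part with $F\ge z-\varepsilon$ or makes a record at depth $k$. By (9), the latter event has probability at most $\Psi4^{-k}$. Choose $k$ with $2\Psi\le2^k<4\Psi$. One run then records an $\varepsilon$-optimal action with probability at least $2^{-k-1}>1/(8\Psi)$.

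All $m$ runs miss with probability at most $\gamma$. By (9) and Markov's inequality, we stop early with probability at most $\gamma$. The total error is at most $4\gamma=\varepsilon$. □

Theorem 2 follows from Theorem 5 with accuracy $\varepsilon/2$ and the budget used in Section 4.6, because Lemma 2 holds for any depth.

## 6. RELATED WORK

Cui et al. [10] introduced the OAE problem, together with the partitions and cost matrices that we use. Kantchelian et al. [17] studied the corresponding evasion problem. Parmentier and Vidal [20] gave a stronger mixed-integer formulation, and Khouna et al. [18] recently compared exact methods based on constraint programming, integer programming and MaxSAT. These methods have no polynomial bound on their running time. Fast heuristics [7, 24, 27] have no guarantee on the cost. The procedure of Section 5 is close in spirit to the leaf-based local search of [27].

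Earlier complexity results concern worst-case inputs. Chen et al. [8] gave polynomial-time $\ell_\infty$ verification for a constant number of trees or features. Andriushchenko and Hein [1] treated stumps under $\ell_\infty$. Wang et al. [26] showed that stumps are easy for $p=0$ and NP-complete for $0<p<\infty$, and gave a dynamic program for the latter case. Calzavara et al. [6] obtained tractability by keeping the thresholds of different trees far apart. Artelt et al. [3] proved that a penalized counterfactual objective for ATMs is hard to approximate. To our knowledge, no earlier result singles out $p=1$ for tree ensembles, or gives an approximation scheme for arbitrarily many interacting trees and features.

Etesami et al. [12] efficiently move a random input into any large set, at a distance comparable to the concentration radius of the space. That distance can be much larger than the optimum for the given input, which is our benchmark. Dutta et al. [11] and Forel et al. [14] design counterfactuals for tree ensembles that withstand retraining. Theorem 3 instead concerns ordinary optimal actions.

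Several of our tools come from other areas. Definition 2 is in the spirit of smoothed analysis [22]. The running normalization in Lemma 4 is borrowed from online learning [4], and its moment estimate is of Burkholder type [5]. Lemma 7 adapts approximation schemes for dense and core-dense constraint satisfaction problems [2, 13], which assume density of their input. An ATM need not be dense. Lemmas 4–6 show that, for a typical individual, the features worth changing nevertheless form a dense instance.

## 7. CONCLUSIONS

We studied action extraction when the model is adversarial and the individual is typical. For binned ATMs of bounded depth on independent features, with a target that is not rare, the Manhattan cost admits a polynomial-time approximation scheme. No other $\ell_p$ cost does unless NP = RP. It is also the only $\ell_p$ cost for which closeness of two models in mean square controls their disagreement on optimal actions in every dimension. For forests, an absolute tolerance removes the restriction on depth. Under a fixed budget, both algorithms extend to dependent features observed with independent noise.

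Two questions remain. One is to determine the best dependence on the number of bins and on the accuracy. The other is whether existing integer programming solvers, combined with the screening rule, already run in polynomial time on typical inputs.
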